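\documentclass[10pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{defin}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}_q}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Exact Relaxation and an Approximate Maximum Principle\\ in the Hahn Quantum Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear optimal control problems for Hahn's operator $D_{q,\omega}$, with both endpoints prescribed and an arbitrary compact, possibly finite, control set. The data are smooth, the dynamics grow at most linearly, and the time interval contains the point $\omega_0=\omega/(1-q)$, which is kept fixed as $q\uparrow1$. We prove that every normal relaxed trajectory of the classical system that satisfies a Lie rank condition at time $\omega_0$ is followed, for all $q$ near $1$, by a Hahn trajectory with exactly the same endpoints. The error in state and cost is $O((1-q)|\ln(1-q)|)$, whatever the length of the brackets, and this order is optimal up to the logarithm. For real-analytic dynamics the rank condition can be dropped. For such dynamics, or under the rank condition at time $\omega_0$, we also prove that every global Hahn minimizer satisfies Pontryagin's condition in integral form, up to a power of $1-q$, with no convexity or normality assumption. Both statements are false for the forward difference operator.
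\end{abstract}

% ---------------------------------------------------

\section{Introduction}

The calculus of variations for Hahn's operator \cite{Hahn,Annaby} was founded by Malinowska and Torres \cite{MT}, who proposed it as a link between discrete and continuous models. It was later extended to higher-order problems and to general transversality conditions \cite{BMT,MM}. In \cite[Example~3.4]{MT} a problem with fixed endpoints and constrained controls is solved by Leitmann's method, and it is pointed out that no necessary conditions were available for it. Two questions arise. Do constrained Hahn problems reproduce the classical ones as $q\uparrow1$? Do their minimizers obey a maximum principle?

The existing theory does not settle these questions for general nonconvex control sets. The maximum principle on time scales of Bourdin and Tr\'elat \cite{BT} gives a variational inequality at scattered points, which is void for a finite control set. The approximate maximum principle of Mordukhovich and Shvartsman \cite{Mord,MS} needs no convexity, but replaces endpoint equalities by tolerances that are large compared with the step. First-order approximation theorems for nonconvex systems \cite{Sandberg,Sager} do not preserve the endpoint. The obstruction is real: finitely many control values reach only finitely many points in finitely many steps (see \cite{Bicchi} for the structure of such systems).

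A Hahn lattice, however, has infinitely many steps, which shrink geometrically towards $\omega_0$. For certain linear systems the attainable points are then given by expansions in non-integer bases, and they are known to fill an open set when $q$ is near $1$, by results of Kakeya \cite{Kakeya}, G\"unt\"urk \cite{Gunturk}, and Hare and Sidorov \cite{HS}. Here we show that the accumulation at $\omega_0$ removes the obstruction for nonlinear systems. The classical accessibility and relaxation theorems \cite{Krener,Warga} reach a point exactly by adjusting switching times. We obtain their Hahn counterparts, although the switching times are prescribed and there may be no continuous parameter at all.

The paper is organized as follows. Sect.~\ref{sec:prel} fixes the setting and recalls the results that we use. In Sect.~\ref{ssec:steer} we steer the system exactly to a target at time $\omega_0$, under a Lie rank condition. The central result, the exact relaxation of normal trajectories, is Theorem~\ref{thm:relax} in Sect.~\ref{ssec:relax}. Its consequences for attainable sets and minimum values are drawn in Sect.~\ref{ssec:values}. The approximate maximum principle is Theorem~\ref{thm:mp} in Sect.~\ref{ssec:mp}. Sect.~\ref{ssec:ex} shows the role of the hypotheses, Sect.~\ref{ssec:ramsey} treats a Ramsey model, and Sect.~\ref{sec:conc} concludes.

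% ---------------------------------------------------

\section{Preliminaries}
\label{sec:prel}

Fix real numbers $a<\omega_0\le b$. For $q\in]0,1[$ put
$$
\eps:=1-q,\qquad \omega:=\eps\omega_0,\qquad \sigma(t):=qt+\omega=t+\eps(\omega_0-t).
$$
A translation of time makes $\omega>0$. Let $\T$ consist of the points $\sigma^n(a)$ and $\sigma^n(b)$, $n\ge0$, that differ from $\omega_0$. Hahn's operator and the Jackson--N\"orlund integral are
$$
D_{q,\omega}y(t)=\frac{y(\sigma(t))-y(t)}{\sigma(t)-t},\qquad
\int_a^b f(t)\,d_{q,\omega}t=\sum_{t\in\T}|\sigma(t)-t|\,f(t).
$$
The interval between $t\in\T$ and $\sigma(t)$ is called the \emph{cell} of $t$.

Throughout, $\Omega$ is a compact metric space and $\alpha,\beta\in\R^d$. The functions $F:\R\times\R^d\times\Omega\to\R^d$ and $L:\R\times\R^d\times\Omega\to\R$ are $C^\infty$ in $(t,y)$, and they and all these derivatives are continuous in $(t,y,v)$. We assume $|F|\le C(1+|y|)$ on bounded time intervals. We call $F$ \emph{analytic} if $F(\cdot,\cdot,v)$ is real analytic for every $v$. Constants $C$, and those implied by $O(\cdot)$, do not depend on $q$.

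\begin{defin}[The Hahn problem]
A \emph{Hahn control} is a map $u:\T\to\Omega$. Its trajectory is defined on $\T$ by
\begin{equation}\label{hahn}
D_{q,\omega}y(t)=F(t,y(t),u(t)),\qquad y(a)=\alpha,\quad y(b)=\beta .
\end{equation}
It has limits $y^-(\omega_0)$ and $y^+(\omega_0)$ along the orbits of $a$ and $b$; if $b=\omega_0$, then $y^+(\omega_0)=\beta$. The control is \emph{admissible} if these limits agree, that is, if $y$ is continuous at $\omega_0$. The problem is to minimize
$$
\cL_q[u]=\int_a^b L(t,y(t),u(t))\,d_{q,\omega}t
$$
over admissible controls. The infimum is denoted by $V_q$.
\end{defin}

No equation is imposed at $\omega_0$, which carries no mass. Since $\Omega^{\T}$ is compact, a minimizer exists as soon as an admissible control does. Minimizers are always global in this paper.

\begin{defin}[The relaxed classical problem]
A \emph{relaxed control} is a measurable family $\nu=(\nu_t)$ of probability measures on $\Omega$. We write $F(t,y,\nu_t)=\int F(t,y,v)\,d\nu_t(v)$, and likewise for other functions. The trajectory $x$ of $\nu$ consists of two solutions of $\dot x=F(t,x,\nu_t)$: the arc $x^-$ on $[a,\omega_0]$ with $x^-(a)=\alpha$, and the arc $x^+$ on $[\omega_0,b]$ with $x^+(b)=\beta$. Put
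$$
e[\nu]=x^-(\omega_0)-x^+(\omega_0),\qquad \cL[\nu]=\int_a^bL(t,x(t),\nu_t)\,dt .
$$
We call $\nu$ \emph{admissible} if $e[\nu]=0$. The infimum of $\cL$ over such controls is $V$.
\end{defin}

A Hahn control, extended as a constant on each cell, is also a relaxed control. All trajectories of either kind stay in a fixed bounded set.

Let $H(t,y,v,\psi_0,\psi)=\psi_0L(t,y,v)+\psi\cdot F(t,y,v)$. Given $\nu$ and $(\psi_0,\xi)\in\R\times\R^d$, let the adjoint arc $\psi$ solve $\dot\psi=-\partial_yH(t,x,\nu_t,\psi_0,\psi)$, $\psi(\omega_0)=\xi$, and set
$$
\Gamma(\nu;\psi_0,\xi)=\int_a^b\Big[\max_{v\in\Omega}H(t,x,v,\psi_0,\psi)-H(t,x,\nu_t,\psi_0,\psi)\Big]dt .
$$
For a Hahn control $u$, let $\psi$ instead be the unique solution, continuous at $\omega_0$, of
\begin{equation}\label{adj}
D_{q,\omega}\psi(t)=-\partial_yH\big(t,y(t),u(t),\psi_0,\psi(\sigma(t))\big),\qquad \psi(\omega_0)=\xi ,
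\end{equation}
and set
$$
\Gamma_q(u;\psi_0,\xi)=\int_a^b\Big[\max_{v\in\Omega}H\big(t,y(t),v,\psi_0,\psi(\sigma(t))\big)-H\big(t,y(t),u(t),\psi_0,\psi(\sigma(t))\big)\Big]d_{q,\omega}t .
$$
These nonnegative numbers measure the failure of Pontryagin's maximum condition.

\begin{defin}
An admissible relaxed control $\nu$ is \emph{normal} if it is not an abnormal extremal, that is, if $\Gamma(\nu;0,\xi)>0$ for all $\xi\ne0$.
\end{defin}

We use the following standard facts \cite{Warga}. Relaxed controls form a convex set that is compact and metrizable in the weak$^*$ topology, and $x$, $e$, $\cL$ and $\Gamma$ are continuous on it. Uniformly in $\nu$, $\nu'$ and $\theta\in[0,1]$,
\begin{equation}\label{expand}
(\cL,e)[\nu+\theta(\nu'-\nu)]=(\cL,e)[\nu]+\theta\,\big(\cL'_\nu(\nu'),e'_\nu(\nu')\big)+O(\theta^2),
\end{equation}
where $\cL'_\nu$ and $e'_\nu$ are continuous and affine. The adjoint equation shows that $\psi_0\cL'_\nu(\nu')+\xi\cdot e'_\nu(\nu')$ is the integral of $H(t,x,\nu'_t,\psi_0,\psi)-H(t,x,\nu_t,\psi_0,\psi)$. Hence
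\begin{equation}\label{support}
\Gamma(\nu;\psi_0,\xi)=\max_{\nu'}\big[\psi_0\cL'_\nu(\nu')+\xi\cdot e'_\nu(\nu')\big].
\end{equation}

Brackets are $[X,Y]=DY\,X-DX\,Y$, and $\exp(X)$ is the time-one flow of $X$.

\begin{defin}
Let $Z_v=(1,F(t,y,v))$, a vector field on $\R^{1+d}$. The \emph{rank condition of order $r$} holds at a point if the fields $Z_v$, $v\in\Omega$, and their iterated brackets of length at most $r$ span $\R^{1+d}$ there. The \emph{rank condition} holds if this is so for some $r$.
\end{defin}

\begin{thm}[\cite{Krener}; see also {\cite[Chap.~8]{AS}}]
\label{krener}
Let a family of smooth vector fields on an $n$-manifold generate a Lie algebra that spans the tangent space at $p$. For every $T>0$ there are members $Y_1,\dots,Y_n$ of the family, and positive numbers $s_1,\dots,s_n$ with sum less than $T$, at which the map $(s_1,\dots,s_n)\mapsto\exp(s_nY_n)\cdots\exp(s_1Y_1)p$ has invertible differential.
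\end{thm}

\begin{thm}[\cite{Nagano}]
\label{nagano}
A Lie algebra of real-analytic vector fields partitions the space into connected immersed submanifolds, called leaves, whose tangent spaces consist of the values of the fields of the algebra.
\end{thm}

\begin{thm}[\cite{BG}]
\label{bg}
Let $C_1,C_2,\dots$ be compact subsets of the unit ball of $\R^n$, each having $0$ in its convex hull. There are $c_i\in C_i$ with $|c_1+\dots+c_k|\le2n$ for all $k$.
\end{thm}

% ---------------------------------------------------

\section{Main Results}
\label{sec:main}

We begin with three auxiliary lemmas.

\begin{lem}\label{lem:var}
Let $\gamma>0$. If $\Gamma(\nu;0,\xi)\ge\gamma|\xi|$ for all $\xi$, there is an affine family of relaxed controls $\nu^z$, $z\in\R^d$, $|z|\le\gamma/d$, with $e'_\nu(\nu^z)=z$. If $\Gamma(\nu;\psi_0,\xi)\ge\gamma(|\psi_0|+|\xi|)$ for all $\psi_0\le0$ and all $\xi$, we can also require $\cL'_\nu(\nu^z)\le-\gamma$.
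\end{lem}

\begin{proof}
Let $|z|\le\gamma$. By \eqref{support} and separation, $z$ lies in the range of $e'_\nu$. In the second case, for the same reason, $(-\gamma,z)$ lies in the closed convex set of all $(\cL'_\nu(\nu')+s,e'_\nu(\nu'))$ with $s\ge0$. Choose controls for the vertices of a regular simplex inscribed in the sphere $|z|=\gamma$, and interpolate affinely. The simplex contains the ball of radius $\gamma/d$.
\end{proof}

The lemma will be combined with Brouwer's theorem in the following form: a continuous map $E$ on the ball $|z|\le\gamma/d$ has a zero if $|E(z)-\theta z|\le\theta\gamma/d$ on that ball, for some $\theta>0$.

\begin{lem}[Rounding]\label{lem:round}
Let $\nu$ be a relaxed control with trajectory $x$. Let $\phi:[a,b]\times\Omega\to\R^n$ be bounded, measurable in $t$ and continuous in $v$, and let its components include those of $(F,L,\partial_yF,\partial_yL)(t,x(t),v)$. For a Hahn control $u$ put
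$$
s(u)=\sup_I\Big|\int_I[\phi(t,u(t))-\phi(t,\nu_t)]\,dt\Big|,
$$
the supremum being over the subintervals of $[a,b]$.
\begin{itemize}
\item[(a)] Some $u$, called a rounding of $\nu$, has $s(u)=O(n\eps\sup|\phi|)$. On every cell where $\nu$ is a constant Dirac mass, $u$ takes the corresponding value.
\item[(b)] For any $u$, the Hahn trajectory, cost, transition matrices of the linearized equation, and adjoint arc differ from those of $\nu$ by $O(s(u)+\eps)$, for bounded $(\psi_0,\xi)$.
\end{itemize}
The constants do not depend on $\nu$.
\end{lem}

\begin{proof}
(a) For each cell $J$, the vectors $\int_J[\phi(t,v)-\phi(t,\nu_t)]\,dt$, $v\in\Omega$, are $O(\eps\sup|\phi|)$ and have $0$ in their convex hull. On the Dirac cells keep only the prescribed $v$. Apply Theorem~\ref{bg} along each of the two orbits. An interval contains at most two incomplete cells.

(b) Along each orbit, $y(t)-x(t)$ equals the sum over the preceding points $t'$ of
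$$
(\sigma(t')-t')\big[F(t',y(t'),u(t'))-F(t',x(t'),u(t'))\big],
$$
plus $O(s(u)+\eps)$. Gronwall's inequality bounds $y-x$, and the bound for the cost follows. By integration by parts, the integrals defining $s(u)$ remain $O(s(u))$ when the integrand is multiplied by a bounded Lipschitz function of $t$. Classical transition matrices and adjoint arcs are such functions, so the same Gronwall argument applies to their equations.
\end{proof}

Taking $\nu=u$ in (b), we get for every admissible Hahn control and bounded $(\psi_0,\xi)$
\begin{equation}\label{compare}
e[u]=O(\eps),\qquad \cL[u]=\cL_q[u]+O(\eps),\qquad \Gamma(u;\psi_0,\xi)=\Gamma_q(u;\psi_0,\xi)+O(\eps).
\end{equation}

\begin{lem}\label{lem:an}
Let $F$ be analytic, and let $\Sigma$ be the leaf through $(a,\alpha)$ of the Lie algebra generated by the $Z_v$. The graph of every relaxed solution $x$ with $x(a)=\alpha$ lies in $\Sigma$. If $\dim\Sigma=d+1$, the rank condition holds on $\Sigma$. Otherwise every such solution has a nonzero adjoint arc $\psi$, with $\psi_0=0$, for which $\psi(t)\cdot F(t,x(t),v)$ does not depend on $v$. In particular, the rank condition holds along every normal trajectory.
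\end{lem}

\begin{proof}
The time-dependent field $\int Z_v\,d\nu_s(v)$ is tangent to every leaf. By uniqueness of solutions its flow preserves the leaves, and hence their tangent spaces. If $\dim\Sigma\le d$, the spaces $\{z:(0,z)\in T_{(t,x(t))}\Sigma\}$ have dimension $\dim\Sigma-1<d$. They are carried to one another by the linearized equation, and they contain all differences $F(t,x(t),v)-F(t,x(t),v')$. Take $\psi$ orthogonal to them.
\end{proof}

% ---------------------------------------------------

\subsection{Exact Steering at the Fixed Point}
\label{ssec:steer}

Over a remaining time $\tau$, equation \eqref{hahn} deviates from the classical equation by about $\eps\tau^2$, while brackets of length $r$ move the state by only $\tau^r$. For fixed $q$ and $r\ge3$, therefore, the Hahn system cannot be treated near $\omega_0$ as a small perturbation of the classical one. We absorb the deviation into modified vector fields, as in backward error analysis \cite{HLW}, and lift these fields to a free nilpotent group, following \cite{RS,Sussmann}. The final iteration rests on a robust covering property, an idea familiar from blenders \cite{BD}.

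\begin{lem}[Exact steering]\label{lem:steer}
Let the rank condition of order $r$ hold at $(\omega_0,\bar y)$. There are $c>0$ and a smooth map $w(\eps,\tau,\eta)$, defined for $0\le\eps,\tau\le c$ and $|\eta-\bar y|\le c$, with $w(\eps,0,\eta)=\eta$ and the following property. If $\eps,\tau>0$ and
$$
|y_0-w(\eps,\tau,\eta)|\le c\tau^r,
$$
then some control on the orbit of $\omega_0-\tau$ steers the equation $D_{q,\omega}y=F(t,y,u)$ from $y(\omega_0-\tau)=y_0$ to the limit $\eta$ at $\omega_0$.
\end{lem}

\begin{proof}
Choose $v_0,\dots,v_m\in\Omega$ that already give the rank condition of order $r$, and put $F_i(\tau,y)=F(\omega_0-\tau,y,v_i)$. For small $c$ all trajectories concerned stay near $\bar y$, so we may assume that the $F_i$ have compact support in $y$. A step with letter $i$ is the map
$$
(\tau,y)\mapsto(q\tau,\,y+\eps\tau F_i(\tau,y)).
$$
All functions below are smooth, and all estimates uniform, for $0\le\eps\le1/2$ and small $\tau\ge0$.

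\emph{Step 1: a normal form.} Let $\Psi(\tau,y)=y+\sum_{k=1}^r\tau^k\varphi_k(\eps,y)$. The quotient
$$
\eps^{-1}\big[\Psi(q\tau,y+\eps\tau F_0)-\Psi(\tau,y)\big]
$$
is smooth up to $\eps=0$ and vanishes at $\tau=0$. Its coefficient of $\tau^k$ is $-(1+q+\dots+q^{k-1})\varphi_k$ plus an expression in $F_0,\varphi_1,\dots,\varphi_{k-1}$. Choose the $\varphi_k$ successively so that the quotient is $O(\tau^{r+1})$. For small $\tau$ the map $\Psi(\tau,\cdot)$ is a diffeomorphism. In the coordinate $z=\Psi(\tau,y)$, the increment in a step with letter $i$ vanishes for $\eps=0$ and for $\tau=0$. The step therefore reads
$$
z\mapsto z+\eps\tau\tilde F_i(\eps,\tau,z),\qquad \tilde F_0=O(\tau^r).
$$
Next, for $Y=\sum_{k=1}^r\tau^kY_k$ we have $\eps^{-1}[\exp(\eps Y)z-z]=\int_0^1Y(\exp(s\eps Y)z)\,ds$. Its coefficient of $\tau^k$ is $Y_k$ plus an expression in $Y_1,\dots,Y_{k-1}$. Solving successively, we find fields $Y^\eps_{ik}(z)$, smooth in $\eps$, with $Y_{0k}^\eps=0$, such that the step with letter $i$ is
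\begin{equation}\label{step}
z\mapsto\exp\Big(\eps\sum_{k=1}^r\tau^kY^\eps_{ik}\Big)z+O(\eps\tau^{r+1}).
\end{equation}
At $\eps=0$, the change of coordinates carries $Z_{v_i}=-\partial_\tau+F_i$ to
\begin{equation}\label{pushed}
-\partial_\tau+\tilde F_i(0,\tau,z)=-\partial_\tau+\sum_{k=1}^r\tau^{k-1}Y^0_{ik}(z)+O(\tau^r).
\end{equation}

\emph{Step 2: a nilpotent model.} Take the free Lie algebra on symbols $\zeta_{ik}$, $1\le i\le m$, $1\le k\le r$, and give $\zeta_{ik}$ weight $k$. Let $\fg$ be its quotient by the terms of weight greater than $r$, identified with the span of the terms of weight at most $r$. The Baker--Campbell--Hausdorff product $g*h=g+h+\frac12[g,h]+\cdots$ makes $\fg$ a nilpotent Lie group. The dilation $\Lambda_s$, which multiplies terms of weight $k$ by $s^k$, is an automorphism. Fix a Euclidean norm in which different weights are orthogonal. Put $\zeta_0=0$ and $\zeta_i=\sum_k\zeta_{ik}$. Let $\pi_\eps g$ be the vector field obtained from $g\in\fg$ by substituting $Y^\eps_{ik}$ for $\zeta_{ik}$, and let
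$$
G_\tau[g]=\exp(\pi_\eps\Lambda_\tau g).
$$

The remainder in \eqref{pushed} does not affect brackets of length $l\le r$ at $\tau=0$. The $z$-component of such a bracket at $\tau=0$ is a Lie polynomial of weight $l$ in the $Y^0_{ik}$. By the rank condition, $g\mapsto(\pi_0g)(\bar y)$ thus maps $\fg$ onto $\R^d$. Hence $h\mapsto\exp(\pi_\eps h)z$ is a submersion, uniformly for $(h,\eps,z)$ near $(0,0,\bar y)$. Since $\|\Lambda_{1/\tau}\|\le\tau^{-r}$, we conclude that for bounded $g$, small $\eps$ and $\tau>0$, and $z,\eta$ near $\bar y$, there is $\hat g\in\fg$ with
\begin{equation}\label{correct}
G_\tau[\hat g]z=\eta,\qquad |\hat g-g|\le C\tau^{-r}\,|G_\tau[g]z-\eta| .
\end{equation}

By the Baker--Campbell--Hausdorff formula, $G_\tau[h]\circ G_\tau[g]$ and $G_\tau[g*h]$ have the same Taylor polynomial of order $r$ in $\tau$. They coincide for $g=0$. So, for bounded $g$ and $h$,
\begin{equation}\label{bch}
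G_\tau[h]\circ G_\tau[g]=G_\tau[g*h]+O(|g|\tau^{r+1}).
\end{equation}
To a word $i_0\dots i_{N-1}$ associate the product
\begin{equation}\label{product}
\Pi=g_0*\dots*g_{N-1},\qquad g_n=\eps\Lambda_{q^n}\zeta_{i_n}.
\end{equation}
Since $|g_n|=O(\eps q^n)$ and $\sum\eps q^n\le1$, the products $\Pi_n=g_n*\dots*g_{N-1}$ are bounded independently of $q$ and of the word. Let $(q^n\tau,z_n)$ be the states produced by the word from $(\tau,z_0)$. By \eqref{step} and \eqref{bch},
$$
G_\tau[\Pi_{n+1}]z_{n+1}=G_\tau[\Pi_n]z_n+O(\eps q^n\tau^{r+1}),
$$
where $\Pi_N=0$. Summation gives, with a constant independent of $q$ and $N$,
\begin{equation}\label{block}
z_N=G_\tau[\Pi]z_0+O(\tau^{r+1}).
\end{equation}

\emph{Step 3: a covering property.} Regard elements of $\fg$ as left-invariant fields on the group, and consider on $\fg\times]0,\infty[$ the fields
$$
-\partial_s+s^{-1}\Lambda_s\zeta_i,\qquad 0\le i\le m .
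$$
Their Lie algebra contains $\partial_s$, and hence all $s$-derivatives of $\sum_ks^{k-1}\zeta_{ik}$, including that of order zero. At $s=1$ these span all the generators, so the Lie algebra has full rank at $(0,1)$. Apply Theorem~\ref{krener} with $T=1/2$, and note that the letter $0$ does not move $g$. We obtain $g_*\in\fg$ and $\rho>0$ such that every $g$ with $|g-g_*|\le3\rho$ is reached from $0$ by a piecewise constant choice of letters $i(s)$, as $s$ decreases from $1$ to $1/2$. Put $i(s)=0$ for $s<1/2$.

Fix $\lambda\in]0,1/2[$ so small that $|g*(-\Lambda_\lambda g_*)-g_*|\le3\rho$ whenever $|g-g_*|\le2\rho$. Let $N$ be the least integer with $q^N\le\lambda$. With $i_n=i(q^n)$, the product \eqref{product} is the Euler approximation, on the mesh $s=q^n$, of the flow just described. Hence the distance from a point of the ball $|g-g_*|\le3\rho$ to the set of products of length $N$ tends to zero as $q\uparrow1$. The convergence is uniform, because distance functions are $1$-Lipschitz.

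Given $g$ with $|g-g_*|\le2\rho$, choose a product $\Pi$ nearest to $g*(-\Lambda_\lambda g_*)$, and set $g'=\Lambda_{q^{-N}}((-\Pi)*g)$. As $q\uparrow1$ we have $q^N\to\lambda$, so $g'\to g_*$ uniformly in $g$. Thus, for all small $\eps$, each such $g$ can be written as
\begin{equation}\label{cover}
g=\Pi*\Lambda_{q^N}g',\qquad |g'-g_*|\le\rho .
\end{equation}

\emph{Step 4: iteration.} Call $(\tau,z)$ \emph{good} if $G_\tau[g]z=\eta$ for some $g$ with $|g-g_*|\le2\rho$. A good state satisfies $z=\eta+O(\tau)$. Apply to it the word given by \eqref{cover}, and let $(\tau_1,z_1)$ be the resulting state, so that $\lambda\tau/2\le\tau_1\le\lambda\tau$. By \eqref{block} and \eqref{bch},
$$
G_{\tau_1}[g']z_1=G_\tau[\Lambda_{q^N}g']\,G_\tau[\Pi]z+O(\tau^{r+1})=\eta+O(\tau^{r+1}).
$$
Now \eqref{correct} yields $\hat g=g'+O(\tau)$ with $G_{\tau_1}[\hat g]z_1=\eta$. For small $\tau$ the new state is therefore good. Repeating the construction, we obtain a trajectory along which $z$, and hence $y$, tends to $\eta$.

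Finally, define $w$ by $\Psi(\tau,w)=G_\tau[-g_*]\eta$. If $|y_0-w|\le c\tau^r$, then $z_0=\Psi(\tau,y_0)$ satisfies $|G_\tau[g_*]z_0-\eta|\le Cc\tau^r$. By \eqref{correct}, the state $(\tau,z_0)$ is good when $c$ is small.
\end{proof}

% ---------------------------------------------------

\subsection{The Hahn Quantum Relaxation Theorem}
\label{ssec:relax}

Rounding leaves an error of order $\eps$, and Lemma~\ref{lem:steer} needs a time of order $\eps^{1/r}$ to remove it. To avoid this loss we first reduce the error to $O(\eps^{r+1})$ by exchanging short words. The words are built as in the Prouhet--Thue--Morse construction \cite{AlSh}.

In the variable $p=(t,y)$, one step of \eqref{hahn} with control value $v$ is
$$
S_v=\id+\eps X_v,\qquad X_v=(\omega_0-t)Z_v .
$$
For a word $A=v_1\dots v_n$ over $\Omega$, of length $|A|=n$, put $S_A=S_{v_n}\circ\dots\circ S_{v_1}$ and $X_A=\sum_iX_{v_i}$. For $k\ge1$, let $\cW_k$ be the set of vector fields $W$ for which there are nonempty words $A$ and $B$, of equal length, with
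\begin{equation}\label{words}
S_A-S_B=\eps^kW+O(\eps^{k+1})
\end{equation}
locally uniformly. Concatenation and interchange of words show that $\cW_k$ is an additive group. Its elements have zero $t$-component, so we also regard them as $\R^d$-valued. They vanish at $t=\omega_0$, where every $S_v$ is the identity. Clearly $X_v-X_{v'}\in\cW_1$.

\begin{lem}[Exchange of words]\label{lem:exch}
Assume \eqref{words}. Uniformly for $p$ in a compact set and for words $M$ with $\ell:=\eps|BM|\le1$,
\begin{equation}\label{exch}
S_{BMA}(p)-S_{AMB}(p)=\eps^{k+1}[X_{BM},W](p)+O(\eps^k\ell^2).
\end{equation}
Moreover, $[X_v,W]=(\omega_0-t)[Z_v,W]$ belongs to $\cW_{k+1}$ for every $v\in\Omega$.
\end{lem}

\begin{proof}
On compact sets and for small $\eps$, write $R=S_B^{-1}\circ S_A=\id+\eps^kW_\eps$, where $W_\eps$ is smooth in $(\eps,p)$ and $W_0=W$. Let $U=S_{BM}$. Then $S_{BMA}=S_B\circ R\circ U$ and $S_{AMB}=S_B\circ U\circ R$. Also $U=\id+\eps X_{BM}+O(\ell^2)$ in $C^1$, and $D^2U=O(\ell)$. Since $\eps\le\ell$,
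$$
R\circ U-U\circ R=\eps^k\big(W_\eps\circ U-DU\,W_\eps\big)+O(\eps^{2k}\ell)=\eps^{k+1}[X_{BM},W]+O(\eps^k\ell^2).
$$
As $DS_B$ is within $O(\eps)$ of the identity, \eqref{exch} follows. Taking $M$ empty and $M=v$ shows that $[X_B,W]$ and $[X_B+X_v,W]$ lie in $\cW_{k+1}$, and so does their difference. The formula for $[X_v,W]$ holds because $W$ has zero $t$-component.
\end{proof}

\begin{thm}[Exact relaxation]\label{thm:relax}
Let $\nu$ be a normal admissible relaxed control with trajectory $x$. Assume that $F$ is analytic, or that the rank condition holds at $(\omega_0,x(\omega_0))$. Then there are $c,C>0$ such that, whenever $0<1-q\le c$ and $|\beta'-\beta|\le c$, some Hahn control $u:\T\to\Omega$ is admissible for the boundary values $y(a)=\alpha$, $y(b)=\beta'$, and satisfies
$$
\sup_{t\in\T}|y(t)-x(t)|+\big|\cL_q[u]-\cL[\nu]\big|\le C\big(|\beta'-\beta|+(1-q)|\ln(1-q)|\big).
$$
\end{thm}

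\begin{proof}
By Lemma~\ref{lem:an}, in both cases the rank condition of some order $r$ holds at $(\omega_0,x(\omega_0))$. Let $w$ be the map of Lemma~\ref{lem:steer} for this point.

\emph{Step 1: directions of correction.} Let $\dot\Phi=-\Phi\,\partial_yF(t,x,\nu_t)$, with $\Phi(\omega_0)$ the identity. Thus $\Phi(t)$ is the transition matrix from $t$ to $\omega_0$. For $W\in\cW_k$ put
$$
\kappa_W(t)=\int[Z_v,W](t,x(t))\,d\nu_t(v).
$$
The function $\Phi(t)W(t,x(t))$ is Lipschitz, vanishes at $\omega_0$, and has derivative $\Phi\kappa_W$ almost everywhere.

We claim that, for each $k$, no $\xi\ne0$ satisfies $\xi\cdot\Phi\kappa_W=0$ almost everywhere for all $W\in\cW_k$. Indeed, integration from $\omega_0$ would give
\begin{equation}\label{annihilate}
\xi\cdot\Phi(t)W(t,x(t))=0\qquad(a\le t\le b,\ W\in\cW_k).
\end{equation}
If $k>1$, apply this to the fields $(\omega_0-t)[Z_v,W']$ with $W'\in\cW_{k-1}$, as Lemma~\ref{lem:exch} allows. It follows that $\xi$ has the same property at level $k-1$. Descending, we reach \eqref{annihilate} for $W=X_v-X_{v'}$. This says that $\xi\cdot\Phi(t)F(t,x(t),v)$ is independent of $v$. Hence $\Gamma(\nu;0,\xi)=0$, contrary to normality.

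By the claim we can choose, one after another, fields $W_{ki}\in\cW_k$ and distinct times $t_{ki}\in]a,b[\setminus\{\omega_0\}$, for $1\le k\le r$ and $1\le i\le d$, such that $t_{ki}$ is a Lebesgue point of $\kappa_{W_{ki}}$ and, for each $k$, the vectors
$$
f_{ki}=\Phi(t_{ki})\,\kappa_{W_{ki}}(t_{ki}),\qquad 1\le i\le d,
$$
form a basis of $\R^d$. Let $\|\cdot\|_k$ be the $\ell^1$ norm in this basis. Let $A_{ki},B_{ki}$ be words that satisfy \eqref{words} for $W_{ki}$.

\emph{Step 2: reserved cells.} We shall choose, in this order, a small $\delta_0$, a large $K$, a large integer $N$, and a small $c$. We take $|\ln\eps|\ge N$. The implied constants below do not depend on these choices. Let the intervals $[t_{ki},t_{ki}+4\delta_0]$ be disjoint and contained in $]a,b[\setminus\{\omega_0\}$. Put $\delta_j=2^{-j}\delta_0$ for $0\le j\le j_*$, where $j_*$ is the last index with $\delta_j\ge K\eps$. Put $n_0=N$, and $n_j=2d$ for $j\ge1$.

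For each $(k,i,j)$, a \emph{slot} will be a block of $|A_{ki}|$ consecutive cells. Reserve a row of $2n_j$ adjacent slots containing the time $t_{ki}+2\delta_j$, and another such row containing $t_{ki}+3\delta_j$. A row has length $O(n_j\eps)$, which is less than $\delta_j/4$ for large $K$ and small $c$. So the intervals spanned by the two rows of different triples $(k,i,j)$ are disjoint.

Pair the slots of the first row with those of the second. Fill $n_j$ pairs with $(A_{ki},B_{ki})$ and the other $n_j$ pairs with $(B_{ki},A_{ki})$, reading words in the direction of $\omega_0$. To \emph{flip} a pair is to exchange its two words. All slots together have length $O(\eps|\ln\eps|)$.

\emph{Step 3: a first approximation.} Let $t_*=\omega_0-\tau$ be a point of the orbit of $a$ with $\eps/2\le\tau\le\eps$. From now on trajectories have the boundary value $\beta'$ at $b$. Define the \emph{defect} of a classical or Hahn trajectory $y$ by
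\begin{equation}\label{defect}
E=y(t_*)-w\big(\eps,\tau,y^+(\omega_0)\big).
\end{equation}
Put $\Delta=|\beta'-\beta|+\eps|\ln\eps|$. By normality, Lemma~\ref{lem:var} applies to $\nu$ with some $\gamma>0$. Consider the relaxed control that has the prescribed letters on the slots and equals $\nu+\theta(\nu^z-\nu)$ elsewhere. By \eqref{expand} and Gronwall's inequality, its defect is a continuous function of $z$ of the form $\theta z+O(\theta^2+\Delta)$. Take $\theta=C_1\Delta$ with $C_1$ large. For small $c$, Brouwer's theorem gives a control $\tilde\nu$ in this family with defect zero. Its trajectory and transition matrices are within $O(\theta)$ of those of $\nu$.

Let $u$ be a rounding of $\tilde\nu$, with the functions $[Z_v,W_{ki}](t,x(t))$ included among the components of $\phi$. It keeps the letters on the slots, and its defect is $O(\eps)$. Flips only alter a set of length $O(\theta)$. By Lemma~\ref{lem:round}(b), after any collection of flips the trajectory, cost and transition matrices are still within $O(\theta)$ of those of $\nu$.

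\emph{Step 4: the effect of a flip.} Suppose that some pairs have been flipped, and flip one more, of type $(k,i,j)$. Omitting the indices $k,i$, this exchanges $AMB$ and $BMA$, where $M$ is the word between the two slots. Let $I$ be the interval occupied by $BM$ in $BMA$, and let $p$ be the state on entering it. The endpoints of $I$ are within $O(n_j\eps)$ of $t_{ki}+2\delta_j$ and $t_{ki}+3\delta_j$. Since $t_{ki}\ne\omega_0$, we have $\eps|BM|=O(\delta_j)$.

Apart from slots of total length $O(n_j\eps)$, the letters on $I$ are those of $u$, and $\tilde\nu_t$ is within $O(\theta)$ of $\nu_t$ in total variation. Also $p=(t,x(t))+O(\delta_j+\theta)$ for $t\in I$, and the cell of $t$ has length $\eps|\omega_0-t|$. Therefore
\begin{align*}
\eps[X_{BM},W](p)&=\pm\int_I[Z_{u(t)},W](t,x(t))\,dt+O(\delta_j^2+\theta\delta_j+n_j\eps)\\
&=\pm\int_{t_{ki}+2\delta_j}^{t_{ki}+3\delta_j}\kappa_W(t)\,dt+O(\delta_j^2+\theta\delta_j+n_j\eps),
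\end{align*}
with the sign of $\omega_0-t_{ki}$. Lemma~\ref{lem:exch} now gives the change of state after the second slot, which is $O(\eps^k\delta_j)$. This change is carried to $t_*$ on the left orbit, or to $\omega_0$ on the right one, by a matrix $\Phi(t_{ki})+O(\delta_j+\theta)$. Moreover, $\partial_\eta w$ is within $O(\eps)$ of the identity. So the flip changes the defect by
$$
\eps^k\delta_j\Big(\pm f_{ki}+O\big(\delta_j+\theta+n_j\eps/\delta_j+\varrho(\delta_j)\big)\Big),
$$
where $\varrho(\delta)\to0$ as $\delta\to0$, because $t_{ki}$ is a Lebesgue point. The two ways of filling a pair give opposite signs.

For $j\ge1$ we have $n_j\eps/\delta_j\le2d/K$. Fix $\delta_0$ small and $K$ large. Then, for any $N$ and all sufficiently small $c$, each flip changes $E$ by $\pm hf_{ki}$ with an error of at most $h/2$ in the norm $\|\cdot\|_k$, where $h=\eps^k\delta_j$.

\emph{Step 5: reduction of the defect.} We run through the levels $k=1,\dots,r$ and, within each level, through the scales $j=0,\dots,j_*$. At stage $(k,j)$, as long as $\|E\|_k>dh$, some coordinate of $E$ in the basis $(f_{ki})_i$ exceeds $h$ in modulus. We flip an unused pair that moves this coordinate towards zero. This lowers $\|E\|_k$ by at least $h/2$.

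There are enough pairs. For $j\ge1$ the stage begins with $\|E\|_k\le2dh$, so it takes at most $2d=n_j$ flips. Level $k$ ends with $\|E\|_k\le d\eps^k\delta_{j_*}\le2dK\eps^{k+1}$. By this bound, or by Step~3 if $k=1$, stage $(k,0)$ begins with $\|E\|_k\le C_2K\eps^k$. It takes at most $2C_2K/\delta_0$ flips, and we choose $N$ larger than this number.

At the end $|E|=O(K\eps^{r+1})$, whereas $\tau^r\ge(\eps/2)^r$. Also $y^+(\omega_0)=x(\omega_0)+O(\theta)$. For small $c$, Lemma~\ref{lem:steer} lets us redefine the control on the orbit of $t_*$ so that $y^-(\omega_0)=y^+(\omega_0)$. This changes the state and the cost by $O(\eps)$. The resulting control is admissible, and its total error is $O(\theta)=O(\Delta)$.
\end{proof}

\begin{rem}
In \cite{MT} the Lagrangian is evaluated at $y(\sigma(t))$ rather than $y(t)$. This changes $\cL_q$ by $O(\eps)$, uniformly in the control, and so affects neither Theorem~\ref{thm:relax} nor Theorem~\ref{thm:value} below.
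\end{rem}

% ---------------------------------------------------

\subsection{Attainable Sets and Minimum Values}
\label{ssec:values}

Let $\mathcal A\subset\R^{1+d}$ be the union of the graphs, for $t\ge a$, of all relaxed solutions with $x(a)=\alpha$.

\begin{thm}[Exact controllability]\label{thm:reach}
Let $F$ be analytic, and let $Q\subset\R^d$ be a compact set such that $\{b\}\times Q$ lies in the interior of $\mathcal A$. There is $q_0<1$ such that, for every $q\in]q_0,1[$ and every $\beta\in Q$, system \eqref{hahn} has an admissible control.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:relax} and compactness, it suffices to reach each $\beta\in Q$ by a normal control. Since $\mathcal A\subset\Sigma$ has interior points, the rank condition holds at $(b,\beta)$. Apply Theorem~\ref{krener} at this point to the fields $-Z_v$, with $T$ so small that the backward trajectory ends in $\mathcal A$. We obtain a relaxed trajectory from $(a,\alpha)$ to $(b,\beta)$ that ends with $d+1$ arcs of constant controls $v_i$.

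Suppose that $\Gamma(\nu;0,\xi)=0$ for its control $\nu$. On the $i$th arc, the continuous function $h(t)=\max_v\psi(t)\cdot F(t,x(t),v)$ equals $\psi\cdot F(t,x,v_i)$, so that $\dot h=\psi\cdot\partial_tF$. Thus $(-h,\psi)$ is transported by the adjoint equation of the fields $Z_{v_i}$, and it annihilates $Z_{v_i}$ along the $i$th arc. It therefore annihilates all partial derivatives of the map in Theorem~\ref{krener}. Hence $\xi=0$.
\end{proof}

The next two theorems use the following hypothesis.
\begin{itemize}
\item[(H)] $F$ is analytic, or the rank condition holds at $(\omega_0,y)$ for every $y\in\R^d$.
\end{itemize}

\begin{thm}[Convergence of minima]\label{thm:value}
Assume \emph{(H)}. Suppose that the relaxed problem has an admissible control and that all its minimizers are normal. Then, for all $q$ near $1$, the Hahn problem has a minimizer, and
$$
-C(1-q)\le V_q-V\le C(1-q)|\ln(1-q)| .
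$$
\end{thm}

\begin{proof}
Theorem~\ref{thm:relax}, applied to a relaxed minimizer, gives existence and the upper bound. The lower bound follows from \eqref{compare} once we show that, for some $C_0$,
\begin{equation}\label{penalty}
\cL[\nu]+C_0|e[\nu]|\ge V\qquad\text{for all relaxed controls }\nu .
\end{equation}
If this fails, there are $\nu_n$ with $\cL[\nu_n]+n|e[\nu_n]|<V$, and then $0\ne e[\nu_n]\to0$. A subsequence converges to a minimizer, which is normal. So $\Gamma(\nu_n;0,\xi)\ge\gamma|\xi|$ along it, for some $\gamma>0$ and all large $n$. Use Lemma~\ref{lem:var}, \eqref{expand} and Brouwer's theorem with $\theta=2d|e[\nu_n]|/\gamma$. They give an admissible control of cost at most $\cL[\nu_n]+C|e[\nu_n]|$. For $n>C$ this is less than $V$, a contradiction.
\end{proof}

% ---------------------------------------------------

\subsection{The Hahn Quantum Approximate Maximum Principle}
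\label{ssec:mp}

Let $Y$ be the compact set of the values $x^-(\omega_0)$ over all relaxed controls. Under (H) and by Lemma~\ref{lem:an}, either the rank condition holds on $\{\omega_0\}\times Y$, or $F$ is analytic and $\dim\Sigma\le d$. In the first case let $r$ be an order that is valid on all of $\{\omega_0\}\times Y$; one exists by compactness. In the second case put $r=1$.

\begin{thm}[Approximate maximum principle with exact endpoints]\label{thm:mp}
Assume \emph{(H)}.
\begin{itemize}
\item[(a)] There is $C$ such that, for every $q\in]0,1[$ and every minimizer $u$ of the Hahn problem, some $\psi_0\le0$ and $\xi\in\R^d$ with $|\psi_0|+|\xi|=1$ satisfy
$$
\Gamma_q(u;\psi_0,\xi)\le C(1-q)^{1/(2r)} .
$$
\item[(b)] Under the hypotheses of Theorem~\ref{thm:value}, for $q$ near $1$ and every minimizer $u$ there is $\xi$ with $|\xi|\le C$ and
$$
\Gamma_q(u;-1,\xi)\le C\sqrt{(1-q)|\ln(1-q)|}.
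$$
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{compare} it is enough to estimate $\Gamma$ instead of $\Gamma_q$.

(a) Since $\Gamma_q$ is uniformly bounded on normalized multipliers, we may assume that $\eps$ is small. Suppose first that $F$ is analytic and $\dim\Sigma\le d$. As $e[u]=O(\eps)$, the classical solution on $[a,b]$ with control $u$ and initial value $\alpha$ is within $O(\eps)$ of the two arcs of $u$. Lemma~\ref{lem:an} then gives a unit vector $\xi$ with $\Gamma(u;0,\xi)=O(\eps)$.

In the other case, cover $Y$ by finitely many balls $|\eta-\bar y|<c/2$, with $c$ as in Lemma~\ref{lem:steer} for the centre $\bar y$. Use the map $w$ of a ball that contains the value $x^-(\omega_0)$ of $u$. Let
$$
\gamma=\min\{\Gamma(u;\psi_0,\xi):\ \psi_0\le0,\ |\psi_0|+|\xi|=1\}.
$$
We may assume $\gamma>0$. Let $\nu^z$ be given by the second part of Lemma~\ref{lem:var}, with $\nu=u$. Choose $t_*=\omega_0-\tau$ on the orbit of $a$ with $K\eps^{1/r}\le\tau\le2K\eps^{1/r}$, and put $\theta=c_1\gamma$. Here $K$ is large and $c_1$ is small, both independent of $u$ and $q$.

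By \eqref{expand} and \eqref{compare}, the relaxed control $u+\theta(\nu^z-u)$ has a defect \eqref{defect} of the form $\theta z+O(\theta^2+\tau)$, and cost at most $\cL_q[u]-\theta\gamma+O(\theta^2+\tau)$. Suppose that $\gamma^2\ge C_3\tau$, with $C_3$ large. Then $(\theta^2+\tau)/(\theta\gamma)\le c_1+1/(c_1C_3)$ is as small as we wish, so Brouwer's theorem gives a value of $z$ with defect zero.

A rounding of this control has defect $O(\eps)$, which is at most $c\tau^r$ by the choice of $K$. Lemma~\ref{lem:steer} turns it into an admissible Hahn control of cost at most
$$
\cL_q[u]-\theta\gamma+O(\theta^2+\tau)<\cL_q[u].
$$
This contradicts minimality. Hence $\gamma^2<C_3\tau=O(\eps^{1/r})$.

(b) Put $\theta=\sqrt{\eps|\ln\eps|}$. Theorem~\ref{thm:value} and \eqref{compare} give $\cL[u]+C_0|e[u]|\le V+C\theta^2$. Apply \eqref{penalty} to $u+\theta(\nu'-u)$ and use \eqref{expand}. We obtain
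$$
\cL'_u(\nu')+C_0|e'_u(\nu')|\ge-C\theta\qquad\text{for all }\nu' .
$$
By the minimax theorem, a single $\xi$ with $|\xi|\le C_0$ satisfies $\cL'_u(\nu')-\xi\cdot e'_u(\nu')\ge-C\theta$ for all $\nu'$. By \eqref{support}, this means that $\Gamma(u;-1,\xi)\le C\theta$.
\end{proof}

% ---------------------------------------------------

\subsection{Illustrative Examples}
\label{ssec:ex}

In these examples $a=0$ and $b=\omega_0=1$.

\begin{ex}[A nonlinear system with two control values]
For the Dubins car, $F=(\cos y_3,\sin y_3,v)$ with $\Omega=\{-1,1\}$, the rank condition of order $3$ holds everywhere. By Theorem~\ref{thm:relax}, for $q$ near $1$ any normal path can be followed within $O(\eps|\ln\eps|)$, with exactly the same final position and heading. Only full left and full right turns are used, at times fixed in advance.
\end{ex}

\begin{ex}[Failure for the forward difference]\label{ex:uniform}
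Let $d=1$, $F=v$, $L=-v^2$, $\Omega=\{-1,0,\sqrt2\}$ and $\alpha=\beta=0$. Every admissible relaxed control is normal. We have $v^2\le(\sqrt2-1)v+\sqrt2$ on $\Omega$, with equality at $-1$ and $\sqrt2$. Hence $V=-\sqrt2$, and $V_q\to-\sqrt2$ by Theorem~\ref{thm:value}.

On a uniform mesh, however fine, the only admissible control is $u\equiv0$, because $\sqrt2$ is irrational. Its cost is $0$. The adjoint arc is constant, and for all $\psi_0\le0$
$$
\max_{v\in\Omega}\big(|\psi_0|v^2+\xi v\big)\ge|\psi_0|+|\xi| .
$$
So the analogues of Theorems~\ref{thm:relax}, \ref{thm:value} and \ref{thm:mp} fail for the forward difference operator.
\end{ex}

\begin{ex}[The rate and the hypotheses of Theorem~\ref{thm:relax}]\label{ex:sharp}
Let $\alpha=0$.
\begin{itemize}
\item[(i)] For $F=v$ and $\Omega=\{-1,1\}$, the trajectory $x\equiv0$ is normal, but $|y(\sigma(0))|=1-q$ for every control. The rate is thus optimal up to the logarithm.
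\item[(ii)] For $F=v+1-t$ and $\Omega=\{0,1\}$, the abnormal control $v\equiv0$ reaches $\beta=1/2$. Every Hahn control has $y^-(1)\ge1/(1+q)>1/2$. So normality cannot be omitted.
\item[(iii)] Let $F=\chi(t)v$ and $\Omega=\{-1,1\}$, where $\chi\not\equiv0$ is smooth with support in $]0,1[$. Then $x\equiv0$ is normal, but for each $q$ only finitely many $\beta'$ are attainable. So the rank condition cannot be omitted for smooth data.
\item[(iv)] Let $F=v\,(1,1-t,\dots,(1-t)^{d-1})$ and $\Omega=\{-1,1\}$. The attainable set is the union of two translates of its image under $\mathrm{diag}(q,\dots,q^d)$, a self-affine set of the kind studied in \cite{HS}. It has measure zero if $2q^{d(d+1)/2}<1$. So no threshold $q_0<1$ serves all systems.
\end{itemize}
\end{ex}

\begin{ex}[The integral cannot be replaced by a supremum]
Let $F=v$, $L=(1-t)v$, $\Omega=\{0,1\}$, $\alpha=0$ and $\beta=1/2$. The hypotheses of Theorem~\ref{thm:value} hold, and $H=(\xi-|\psi_0|(1-t))v$. Let $q$ be transcendental. For an eventually constant control, $y^-(1)$ is a polynomial in $q$ with integer coefficients, hence is not $1/2$. So an admissible control takes both values arbitrarily near $t=1$. It also equals $1$ at some $t\le1/2$. Consequently, if $\psi_0\le0$ and $|\psi_0|+|\xi|=1$,
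$$
\sup_{t\in\T}\Big[\max_vH-H|_{v=u(t)}\Big]\ge\max\Big\{|\xi|,\ \frac{|\psi_0|}2-|\xi|\Big\}\ge\frac15 .
$$
\end{ex}

% ---------------------------------------------------

\subsection{An Application to a Ramsey Model with Indivisible Consumption}
\label{ssec:ramsey}

The quantum Ramsey model of \cite{MT} allows consumption to vary continuously. Suppose instead that it must be chosen from a finite set $\Omega\subset[0,\infty[$ with at least two elements. With capital $y$, a smooth net production function $f$ of at most linear growth, a discount rate $p$, and any utility $U:\Omega\to\R$, consider the problem
$$
\text{maximize}\ \int_a^be^{-pt}U(u(t))\,d_{q,\omega}t,\qquad D_{q,\omega}y=f(y)-u,\quad y(a)=\alpha,\quad y(b)=\beta .
$$
The rank condition of order $1$ holds everywhere. For $\psi_0=0$ a nonzero adjoint arc has constant sign, so the only abnormal controls are the constants $\min\Omega$ and $\max\Omega$. Let $\beta$ lie strictly between the terminal capitals of these two classical plans. Then admissible relaxed controls exist, and all of them are normal.

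By Theorem~\ref{thm:value}, for $q$ near $1$ the terminal capital can be met exactly, and the optimal welfare is within $O(\eps|\ln\eps|)$ of the relaxed classical one. By Theorem~\ref{thm:mp}(b), each optimal plan has a shadow price $\psi$ with $D_{q,\omega}\psi(t)=-f'(y(t))\psi(\sigma(t))$. The plan maximizes $e^{-pt}U(v)-\psi(\sigma(t))v$ over $v\in\Omega$ up to a loss whose integral is $O(\sqrt{\eps|\ln\eps|})$.

% ---------------------------------------------------

\section{Conclusion}
\label{sec:conc}

Malinowska and Torres \cite{MT} regarded the Hahn calculus as intermediate between discrete and continuous time. For smooth control problems on an interval containing $\omega_0$, our results give this view a precise content. Decisions are taken at isolated instants, yet for $q$ near $1$ normal trajectories that satisfy the rank condition are reproduced with exact endpoints. Under (H), minimizers also satisfy an approximate maximum principle without convexity. In contrast with \cite{Mord,MS}, the endpoint constraints are not perturbed, and the maximum condition necessarily takes an integral form. In contrast with \cite{BT}, it remains informative for finite control sets.

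The fixed point plays two roles. The geometric accumulation of steps gives exact steering in Lemma~\ref{lem:steer}. The vanishing of the fields $X_v$ at $\omega_0$ gives \eqref{annihilate}, and hence corrections of every order in every direction. A uniform mesh has neither property.

We do not know whether the logarithm in Theorem~\ref{thm:relax} can be removed, or whether the exponents in Theorem~\ref{thm:mp} are optimal. Nor does the proof give an explicit threshold for $q$; Example~\ref{ex:sharp}(iv) shows that any such threshold must depend on the system.

% ---------------------------------------------------

\begin{thebibliography}{99}

\bibitem{Hahn}
Hahn, W.: \"Uber Orthogonalpolynome, die $q$-Differenzengleichungen gen\"ugen.
Math. Nachr. {\bf 2}, 4--34 (1949)

\bibitem{Annaby}
Annaby, M.H., Hamza, A.E., Aldwoah, K.A.:
Hahn difference operator and associated Jackson--N\"orlund integrals.
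J. Optim. Theory Appl. {\bf 154}, 133--153 (2012)

\bibitem{MT}
Malinowska, A.B., Torres, D.F.M.: The Hahn quantum variational calculus.
J. Optim. Theory Appl. {\bf 147}, 419--442 (2010) {\tt arXiv:1006.3765}

\bibitem{BMT}
Brito da Cruz, A.M.C., Martins, N., Torres, D.F.M.:
Higher-order Hahn's quantum variational calculus.
Nonlinear Anal. {\bf 75}, 1147--1157 (2012) {\tt arXiv:1101.3653}

\bibitem{MM}
Malinowska, A.B., Martins, N.:
Generalized transversality conditions for the Hahn quantum variational calculus.
Optimization {\bf 62}, 323--344 (2013) {\tt arXiv:1202.0176}

\bibitem{BT}
Bourdin, L., Tr\'elat, E.:
Pontryagin maximum principle for finite dimensional nonlinear optimal control problems on time scales.
SIAM J. Control Optim. {\bf 51}, 3781--3813 (2013) {\tt arXiv:1302.3513}

\bibitem{Mord}
Mordukhovich, B.S.: Approximate maximum principle for finite-difference control systems.
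Comput. Math. Math. Phys. {\bf 28}, 106--114 (1988)

\bibitem{MS}
Mordukhovich, B.S., Shvartsman, I.:
The approximate maximum principle in constrained optimal control.
SIAM J. Control Optim. {\bf 43}, 1037--1062 (2004)

\bibitem{Sandberg}
Sandberg, M.: Convergence of the forward Euler method for nonconvex differential inclusions.
SIAM J. Numer. Anal. {\bf 47}, 308--320 (2008)

\bibitem{Sager}
Sager, S., Bock, H.G., Diehl, M.:
The integer approximation error in mixed-integer optimal control.
Math. Program. {\bf 133}, 1--23 (2012)

\bibitem{Bicchi}
Bicchi, A., Marigo, A., Piccoli, B.: On the reachability of quantized control systems.
IEEE Trans. Automat. Control {\bf 47}, 546--563 (2002)

\bibitem{Kakeya}
Kakeya, S.: On the partial sums of an infinite series.
T\^ohoku Sci. Rep. {\bf 3}, 159--164 (1914)

\bibitem{Gunturk}
G\"unt\"urk, C.S.: Simultaneous and hybrid beta-encodings.
In: {\it 42nd Annual Conference on Information Sciences and Systems}, pp.~743--748 (2008)

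\bibitem{HS}
Hare, K.G., Sidorov, N.:
Multidimensional self-affine sets: non-empty interior and the set of uniqueness.
Studia Math. {\bf 229}, 223--232 (2015) {\tt arXiv:1506.08714}

\bibitem{Krener}
Krener, A.J.: A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems.
SIAM J. Control {\bf 12}, 43--52 (1974)

\bibitem{Warga}
Warga, J.: {\it Optimal control of differential and functional equations}.
Academic Press, New York (1972)

\bibitem{AS}
Agrachev, A.A., Sachkov, Yu.L.: {\it Control theory from the geometric viewpoint}.
Springer, Berlin (2004)

\bibitem{Nagano}
Nagano, T.: Linear differential systems with singularities and an application to transitive Lie algebras.
J. Math. Soc. Japan {\bf 18}, 398--404 (1966)

\bibitem{BG}
B\'ar\'any, I., Grinberg, V.S.: On some combinatorial questions in finite-dimensional spaces.
Linear Algebra Appl. {\bf 41}, 1--9 (1981)

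\bibitem{HLW}
Hairer, E., Lubich, C., Wanner, G.: {\it Geometric numerical integration}, Second edition.
Springer, Berlin (2006)

\bibitem{RS}
Rothschild, L.P., Stein, E.M.: Hypoelliptic differential operators and nilpotent groups.
Acta Math. {\bf 137}, 247--320 (1976)

\bibitem{Sussmann}
Sussmann, H.J.: A general theorem on local controllability.
SIAM J. Control Optim. {\bf 25}, 158--194 (1987)

\bibitem{BD}
Bonatti, C., D\'{\i}az, L.J.: Persistent nonhyperbolic transitive diffeomorphisms.
Ann. of Math. (2) {\bf 143}, 357--396 (1996)

\bibitem{AlSh}
Allouche, J.-P., Shallit, J.: The ubiquitous Prouhet--Thue--Morse sequence.
In: {\it Sequences and their applications}, pp.~1--16. Springer, London (1999)

\end{thebibliography}

\end{document}
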